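\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{\it Theorem}
\newtheorem{lemma}{\it Lemma}
\newtheorem{corollary}{\it Corollary}
\newtheorem{definition}{\it Definition}
\newtheorem{example}{\it Example}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Cost-sharing Proof of Threshold Optimality in Information-update Systems with Bernoulli Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a discrete-time server that pays a fixed cost for each update of its data and, for each user request, a staleness cost that is non-decreasing in the \emph{Age-of-Information (AoI)}. For Bernoulli requests and a staleness cost that starts at zero and eventually reaches the update cost, Liu, Li, Zheng, Hou, and Ji proved that a threshold-based policy minimizes the average cost per request among all online policies. We give an elementary proof of their theorem. The cost of each update is shared among the requests that follow it, in such a way that every request pays at least a constant $g$ under any policy and exactly $g$ under one threshold-based policy. The proof uses no value function, Bellman equation, or renewal theorem. It also yields the average cost of every threshold, shows that the optimal threshold is within one update cost of the best online policy in expectation for any fixed number of requests, and carries over to i.i.d.\ inter-arrival times.
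\end{abstract}

\section{Introduction}
A service that reports traffic conditions or fuel prices answers its users from a stored copy of the data. Refreshing the copy costs money, while an old copy gives poor answers. The server must therefore decide when to refresh, without knowing when the next requests will come.

Liu, Li, Zheng, Hou, and Ji~\cite{liu} model this tradeoff by a cost $p$ per update and a cost $f(\Delta)$ per reply, where $\Delta$ is the \emph{Age-of-Information (AoI)}~\cite{kaul}. The function $f$ is non-decreasing, vanishes at $0$, and eventually reaches $p$. Their main theorem says that, for Bernoulli requests, it is optimal to update exactly when a request finds the AoI at or above a fixed threshold. Their proof starts with two sample-path reductions of the policy class. It then shows that the value function of a discounted Markov decision process (MDP) is monotone, removes the discount along a diagonal subsequence, and verifies the limiting Bellman equation.

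In this paper, we replace all of these steps by double counting. We choose a price $g$ and let each update collect $\max\{g-f(k),0\}$ from any request that arrives $k$ slots later, \emph{even if a newer update has been made in between}. What an update collects is then unaffected by later decisions, and $g$ can be set so that its mean is $p$. Counting staleness, each request pays at least $g$. It pays exactly $g$ if the server updates just when a request would otherwise incur a staleness cost of $g$ or more.

This argument gives three results.

\emph{First}, it proves the main theorem of~\cite{liu} under the same assumptions, by a direct comparison with all online policies. It also bounds the expected excess cost over any fixed number of requests by $p-g$.

\emph{Second}, it recovers the average cost formula of~\cite{liu} and describes the optimal threshold by a single inequality.

\emph{Finally}, it extends these results to arbitrary i.i.d.\ inter-arrival times in discrete time.

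Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:sharing} sets up the cost sharing. Sections~\ref{sec:structure} and~\ref{sec:optimal} treat optimality and the choice of threshold, Section~\ref{sec:ext} gives extensions, and Section~\ref{sec:conclusion} concludes. The complete proof of the main theorem is in Appendices~\ref{app:count}--\ref{app:main} and relies on no cited result.

\section{Related Work}\label{sec:related}
Threshold results for the AoI are commonly obtained by dynamic programming. Like~\cite{liu}, Hsu~\cite{hsu} passes through a discounted MDP, in a model where the random arrivals are update packets. Threshold policies for request-driven caching models appear in~\cite{abol,koley}.

Two more direct methods are known for neighboring models. Tripathi and Modiano~\cite{tripathi} guess and verify a solution of the Bellman equation when staleness is charged in every slot. This corresponds to having a request in every slot, and for that case they already have the criterion of Corollary~\ref{cor:threshold} and the never-update alternative of Section~\ref{sec:small}. Sun and Cyr~\cite{sun} use Dinkelbach's method for a sampling problem, over policies with regenerative inter-sampling times. They show that the optimal threshold on the expected penalty equals the optimal average cost. This principle is also classical in replacement theory~\cite{aven}, and our price $g$ is an instance of it. The first method needs a relative value function and a verification argument, and the second needs a reduction of the long-run average to a ratio of expectations. Our proof needs none of these.

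The shares come from the primal-dual analysis of facility location. There, a client with budget $g$ offers $\max\{g-d,0\}$ to a facility at distance $d$, as in Jain and Vazirani~\cite{jain}. Mettu and Plaxton~\cite{mettu} define the radius of a facility by equating the sum of such offers with its opening cost. Our Eq.~\eqref{eq:price} is that equation in expectation, with updates as facilities and requests as clients. Tseng and Hsu~\cite{tseng} have used primal-dual methods for the competitive analysis of AoI problems. What we add is the observation that, in the model of~\cite{liu}, one common budget gives a lower bound for all online policies that a threshold attains.

\section{System Model and Problem Formulation}\label{sec:model}
We use the model of~\cite{liu}. Each slot $t=1,2,\dots$ independently contains a request with probability $\lambda\in(0,1]$. We call this process Bernoulli($\lambda$) and denote the request times by $r_1<r_2<\cdots$. In each slot, the server sees whether a request has arrived and may then update its data at cost $p>0$. The AoI satisfies $\Delta(0)=0$ and
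\begin{equation*}
\Delta(t)=\begin{cases}0,&\text{if there is an update in slot }t;\\ \Delta(t-1)+1,&\text{otherwise.}\end{cases}
\end{equation*}
Request $n$ \emph{finds} the AoI $s_n\triangleq\Delta(r_n-1)+1$ and is \emph{served} with the AoI $\Delta(r_n)\in\{0,s_n\}$.\footnote{In~\cite{liu}, $\Delta(r_n)$ stands for both values. The initial AoI of $1$ there is the AoI found in slot $1$.} It incurs the staleness cost $f(\Delta(r_n))$, where $f$ is real-valued and non-decreasing with $f(0)=0$. Except in Section~\ref{sec:small}, we assume that
\begin{equation}\label{eq:reach}
f(m)\ge p\quad\text{for some integer }m,
\end{equation}
as the definition of $\Delta^*$ in~\cite[Eq.~(7)]{liu} also requires.

A policy is \emph{online} if its decision in slot $t$ depends only on the arrivals in slots $1,\dots,t$ and on private randomness independent of all arrivals. Let $\Pi$ be the set of these policies. If $\pi\in\Pi$ makes $U^\pi(N)$ updates in slots $1,\dots,r_N$, its total cost for $N$ requests is
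\begin{equation*}
C^\pi(N)\triangleq\sum_{n=1}^N f(\Delta(r_n))+pU^\pi(N).
\end{equation*}
The goal is to minimize the \emph{average cost}
\begin{equation*}
\bar C^\pi\triangleq\lim_{N\to\infty}\E[C^\pi(N)]/N
\end{equation*}
over $\Pi$. When the limit does not exist, we use the limit inferior.

Following~\cite{liu}, a policy is \emph{reactive} if it updates only at request times. It is \emph{capped reactive} if it also updates at $r_n$ whenever $f(s_n)\ge p$.

\begin{definition}[Threshold-based Policies]
For an integer $\tau\ge1$, $\pi(\tau)$ is the stationary reactive policy that updates at $r_n$ if and only if $s_n\ge\tau$.
\end{definition}

\section{Sharing the Update Cost}\label{sec:sharing}
In this section, we transfer the update costs to the requests. We do so first for an arbitrary online policy and then for a threshold-based one.

\subsection{Online Policies}
A \emph{sharing rule} is a finitely supported function $w:\{0,1,\dots\}\to\mathbb{R}$ such that
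\begin{equation}\label{eq:fair}
w(0)+\lambda\sum_{k\ge1}w(k)=p.
\end{equation}
Set $r_0\triangleq0$ and $I_0\triangleq1$, which represents the initial data. For $j\ge1$, let $I_j=1$ if the policy updates at least once in $(r_{j-1},r_j]$, and let $I_j=0$ otherwise. Each index $j$ with $I_j=1$ collects the share $w(r_n-r_j)$ from every request $n\ge j$. The \emph{bill} of request $n\ge1$ is its staleness cost plus its shares:
\begin{equation*}
B_n\triangleq f(\Delta(r_n))+\sum_{j=0}^n I_j\,w(r_n-r_j).
\end{equation*}
There is one boundary term at each end of the horizon:
\begin{equation*}
h\triangleq\E\sum_{n\ge1}w(r_n),\qquad
L_N\triangleq\sum_{j=0}^N I_j\sum_{n>N}w(r_n-r_j).
\end{equation*}
The finite constant $h$ is the mean amount collected by index $0$, and it does not depend on the policy. The term $L_N$ is the amount still to be collected after request $N$.

\begin{lemma}\label{lem:count}
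For every sharing rule, every $\pi\in\Pi$, and every $N\ge1$,
\begin{equation*}
\E[C^\pi(N)]+h\ \ge\ \E\Big[\sum_{n=1}^N B_n+L_N\Big],
\end{equation*}
with equality if $\pi$ is reactive.
\end{lemma}

The reason is that an online policy cannot foresee arrivals, so by Eq.~\eqref{eq:fair} each $j\ge1$ with $I_j=1$ collects $p$ on average. Appendix~\ref{app:count} contains the proof.

\subsection{Threshold-based Policies}
For $\pi(\tau)$, the natural shares raise each staleness cost to a common level $c$:
\begin{equation}\label{eq:flat}
w(k)=\begin{cases}c-f(k),&0\le k<\tau;\\0,&k\ge\tau.\end{cases}
\end{equation}

\begin{lemma}\label{lem:flat}
Under $\pi(\tau)$ with the shares in Eq.~\eqref{eq:flat}, every $N\ge1$ satisfies
\begin{equation*}
B_N=c,\qquad L_N=\sum_{n>N}w\big(r_n-r_N+\Delta(r_N)\big).
\end{equation*}
\end{lemma}

The point is that updates are at least $\tau$ slots apart, so only the latest one is still collecting. See Appendix~\ref{app:flat} for the proof.

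\section{Lower Bound and Threshold Structure}\label{sec:structure}
We now choose the price. With $x^+\triangleq\max\{x,0\}$, let
\begin{equation*}
\Phi(x)\triangleq x+\lambda\sum_{k\ge1}\big(x-f(k)\big)^+ .
\end{equation*}
By Eq.~\eqref{eq:reach}, only the terms with $k<m$ contribute on $[0,p]$. Thus $\Phi$ is continuous and strictly increasing there, with $\Phi(0)=0$ and $\Phi(p)\ge p$. We can therefore define $g\in(0,p]$ and $\tau^*\le m$ by
\begin{equation}\label{eq:price}
\Phi(g)=p,\qquad \tau^*\triangleq\min\{k\ge1: f(k)\ge g\}.
\end{equation}
The following theorem contains~\cite[Theorem~1]{liu}.

\begin{theorem}\label{thm:main}
For Bernoulli($\lambda$) requests and $f$ satisfying Eq.~\eqref{eq:reach}, the stationary threshold-based policy $\pi(\tau^*)$ is capped reactive and is optimal in $\Pi$, with average cost $g$. Moreover, for all $\pi\in\Pi$ and $N\ge1$,
\begin{equation}\label{eq:finite}
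\E[C^{\pi(\tau^*)}(N)]\le\E[C^\pi(N)]+p-g.
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:main}, applies both lemmas to $w(k)=(g-f(k))^+$. These shares are non-negative and satisfy $f+w\ge g$, so no policy can bring a bill below $g$. They also have the form of Eq.~\eqref{eq:flat}, so every bill under $\pi(\tau^*)$ equals $g$.

\textit{Remark 1:} The proof never uses the distribution of $r_1$. Hence the theorem also holds conditionally on $r_1=s$ for any $s\ge1$, which is the initial state $s_1=s$ of the MDP in~\cite{liu}. The initial state $0$ merely adds a free request at time $0$.

\section{Optimal Threshold-based Policy}\label{sec:optimal}
The same two lemmas give the average cost of every threshold, which is~\cite[Theorem~2]{liu}.

\begin{theorem}\label{thm:cost}
For Bernoulli($\lambda$) requests and every integer $\tau\ge1$,
\begin{equation}\label{eq:cost}
\bar C^{\pi(\tau)}=\frac{p+\lambda\sum_{k=1}^{\tau-1}f(k)}{1+\lambda(\tau-1)}.
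\end{equation}
\end{theorem}

The right-hand side is the level $c$ that makes Eq.~\eqref{eq:flat} a sharing rule; see Appendix~\ref{app:cost}. We can now locate $\tau^*$ without solving for $g$.

\begin{corollary}\label{cor:threshold}
Under the assumptions of Theorem~\ref{thm:main}, every integer minimizer of Eq.~\eqref{eq:cost} gives an optimal policy in $\Pi$. One such minimizer is
\begin{equation*}
\tau^*=\min\{\tau\ge1: f(\tau)\ge\bar C^{\pi(\tau)}\}.
\end{equation*}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, Eq.~\eqref{eq:cost} attains its minimum $g$ at $\tau^*$, and $g$ is optimal in $\Pi$. Clearing the denominator turns $f(\tau)\ge\bar C^{\pi(\tau)}$ into $\Phi(f(\tau))\ge p$, which holds exactly when $f(\tau)\ge g$.
\end{proof}

\textit{Remark 2:} In~\cite[Corollary~1]{liu}, the threshold is found by rounding a real minimizer $\tau'$ of Eq.~\eqref{eq:cost}. This requires extending $\sum_{k<\tau}f(k)$ to real $\tau$. For any convex extension to $[1,\infty)$, such as the polynomials used there, the ratio has intervals as sublevel sets. If $\tau'$ minimizes it on $[1,\infty)$, then $\lfloor\tau'\rfloor$ or $\lceil\tau'\rceil$ is therefore an integer minimizer.

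\begin{example}[Linear staleness cost]
For $f(\Delta)=\Delta$, the threshold $\tau^*$ is the least $\tau\ge1$ with
\begin{equation*}
\tau+\lambda\tau(\tau-1)/2\ge p.
\end{equation*}
For $\lambda=0.1$ and $p=100$, the left-hand side is $99$ at $\tau=36$ and $103.6$ at $\tau=37$. Hence $\tau^*=37$ and $g=166.6/4.6\approx36.22$, in agreement with~\cite{liu}.
\end{example}

\begin{example}[Quadratic staleness cost]
For $f(\Delta)=\Delta^2$, the threshold $\tau^*$ is the least $\tau\ge1$ with
\begin{equation*}
\tau^2+\lambda\tau(\tau-1)(4\tau+1)/6\ge p.
\end{equation*}
\end{example}

\section{Extensions}\label{sec:ext}
\subsection{I.i.d.\ Inter-arrival Times}
Our argument only needs the arrival process to start afresh at each request.

\begin{corollary}\label{cor:renewal}
Let $f$ satisfy Eq.~\eqref{eq:reach}, and let the gaps $r_{j+1}-r_j$, $j\ge1$, be i.i.d.\ positive integers independent of $r_1$. Let $q_k$ be the probability of a request in slot $r_1+k$. Then Theorems~\ref{thm:main} and~\ref{thm:cost} and Corollary~\ref{cor:threshold} hold with
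\begin{align*}
\Phi(x)&=x+\sum_{k\ge1}q_k\big(x-f(k)\big)^+,\\
\bar C^{\pi(\tau)}&=\frac{p+\sum_{k=1}^{\tau-1}q_kf(k)}{1+\sum_{k=1}^{\tau-1}q_k}.
\end{align*}
\end{corollary}

\begin{proof}
Replace Eq.~\eqref{eq:fair} by $w(0)+\sum_{k\ge1}q_kw(k)=p$. The proofs use the arrival law only through two facts from Appendix~\ref{app:count}: the sum $W_j=\sum_{n\ge j}w(r_n-r_j)$ is independent of $I_j$, and its mean is $p$. Both still hold, because $W_j$ depends only on the gaps after $r_j$.
\end{proof}

\subsection{Staleness Costs Below the Update Cost}\label{sec:small}
Suppose that Eq.~\eqref{eq:reach} fails. We used it only to obtain $g$ and a finite $\tau^*$ in Eq.~\eqref{eq:price}. If $\Phi(f(m))\ge p$ for some $m$, the same reasoning on $[0,f(m)]$ provides both, with $g\le\Phi(g)=p$. All the results then hold as stated.

Otherwise, $\Phi(f(m))<p$ for all $m$. Fix any $m$ with $f(m)>0$ and lower the update cost to $\Phi(f(m))$. This does not increase the cost of any policy, and by the previous case the optimal average cost becomes $f(m)$. Hence $\bar C^\pi\ge\sup_m f(m)$ for all $\pi\in\Pi$ in the original problem. Never updating, that is, the threshold $\tau=\infty$, attains this bound.

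\section{Conclusion}\label{sec:conclusion}
We proved the threshold theorem and the cost formula of~\cite{liu} by sharing the cost of each update among later requests. The only probabilistic input is that an online decision is independent of the subsequent inter-arrival times. A natural next question is whether state-dependent shares give an equally short treatment of correlated requests.

\appendix

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}
\begin{proof}
For $j\ge1$, let $W_j\triangleq\sum_{n\ge j}w(r_n-r_j)$. This bounded variable depends only on the inter-arrival times after $r_j$, whereas $I_j$ depends only on $r_1,\dots,r_j$ and the private randomness. So the two are independent. Each slot $r_j+k$ with $k\ge1$ contains a request with probability $\lambda$, so $\E[W_j]=p$ by Eq.~\eqref{eq:fair}.

We have $U^\pi(N)\ge\sum_{j=1}^N I_j$, with equality for reactive $\pi$. Therefore
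\begin{align*}
p\,\E[U^\pi(N)]+h
&\ge\E\Big[\sum_{j=1}^N I_jW_j+\sum_{n\ge1}w(r_n)\Big]\\
&=\E\Big[\sum_{n=1}^N\sum_{j=0}^n I_j\,w(r_n-r_j)+L_N\Big],
\end{align*}
again with equality for reactive $\pi$. The last line groups the shares by the request that pays them. Adding $\E\sum_{n=1}^N f(\Delta(r_n))$ to both sides gives the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:flat}}\label{app:flat}
\begin{proof}
Let $J$ be the largest $j\le N$ with $I_j=1$. Under $\pi(\tau)$, we have $\Delta(r_N)=r_N-r_J<\tau$, and every $j<J$ with $I_j=1$ satisfies $r_J-r_j\ge\tau$. Since $w$ vanishes from $\tau$ on, only $j=J$ contributes to $B_N$ and $L_N$. Thus $B_N=f(\Delta(r_N))+w(\Delta(r_N))=c$ and $L_N=\sum_{n>N}w(r_n-r_J)$, as claimed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Let $w(k)\triangleq(g-f(k))^+$. By Eq.~\eqref{eq:price}, this is a sharing rule of the form of Eq.~\eqref{eq:flat} with $c=g$ and $\tau=\tau^*$. It is non-negative and non-increasing.

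\textbf{Step 1):} Take any $\pi\in\Pi$ and $n\ge1$, and let $J$ be the largest $j\le n$ with $I_j=1$. There is no update in $(r_J,r_n]$, so $\Delta(r_n)\ge r_n-r_J$ and
\begin{equation*}
B_n\ge f(r_n-r_J)+w(r_n-r_J)\ge g.
\end{equation*}
Since $L_N\ge0$, Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:lower}
\E[C^\pi(N)]+h\ge gN.
\end{equation}

\textbf{Step 2):} Under $\pi(\tau^*)$, Lemma~\ref{lem:flat} shows that all bills equal $g$ and that $L_N\le\sum_{n>N}w(r_n-r_N)=W_N-g$. Since $\E[W_N]=p$, the equality case of Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:upper}
\E[C^{\pi(\tau^*)}(N)]+h\le gN+p-g.
\end{equation}

Eqs.~\eqref{eq:lower} and~\eqref{eq:upper} imply Eq.~\eqref{eq:finite}. Dividing them by $N$ shows that $\E[C^{\pi(\tau^*)}(N)]/N\to g$ and that $\bar C^\pi\ge g$ for all $\pi\in\Pi$. Finally, $f(s)\ge p\ge g$ implies $s\ge\tau^*$, so $\pi(\tau^*)$ is capped reactive.
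\end{proof}

\subsection{Proof of Theorem~\ref{thm:cost}}\label{app:cost}
\begin{proof}
Let $c$ be the right-hand side of Eq.~\eqref{eq:cost}. Then the function $w$ in Eq.~\eqref{eq:flat} satisfies Eq.~\eqref{eq:fair}, and Lemmas~\ref{lem:count} and~\ref{lem:flat} give
\begin{equation*}
\E[C^{\pi(\tau)}(N)]=cN+\E[L_N]-h.
\end{equation*}
The request times are distinct, so $|h|$ and, by Lemma~\ref{lem:flat}, $|L_N|$ are at most $\sum_{k<\tau}|w(k)|$. Divide by $N$ and let $N\to\infty$.
\end{proof}

\end{document}
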